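# Sharp exponential bounds for histogram-based regression and classification with incomplete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression when part of the covariate vector is missing at random and the selection probability is unknown. Under density and smoothness conditions, Han and Mojirsheibani (2021) bounded the probability that the $L_1$ error of an inverse-weighted histogram exceeds $\epsilon$, with an exponent that is $o(n)$. We first remove these conditions and obtain an exponent linear in $n$. Our main result then determines, up to constants, the best possible finite-sample exponent over Hölder classes and the sample size at which it takes effect. If the response takes $M$ values and the selection probability is $\alpha$-Hölder in the $d$ always observed covariates, with $\alpha\le1$, the exponent is $n\epsilon^2\min\{1,n\epsilon^{d/\alpha}\}^M$. The minimax rate can therefore depend on the number of values of the response. It is attained by an explicit correction of the inverse weights. We also find the minimax rate exponent for continuous responses, and show that classification has the rate of the case $M=2$ for any fixed number of classes.

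**Keywords** Histogram, missing at random, exponential bound, minimax rate, classification.

## 1 Introduction

This paper concerns the estimation of a regression function, and the related problem of classification, when a block of covariates is missing with a probability that depends on the other covariates and on the response. The usual remedy is the inverse weighting of Horvitz and Thompson (1952), which Robins et al. (1994) developed for parametric regression. Nonparametric results include those of Efromovich (2011) on series estimators with a missing predictor, and of Reese and Mojirsheibani (2017) on kernel estimators. Sell et al. (2024) found minimax rates for classification under conditions that make the available cases unbiased for the regression function. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) showed that likelihood methods keep their complete-data rates with no smoothness of the selection probability. Their rates are governed by the complexity of a model for the complete-data distribution, such as a Hölder class of joint densities.

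Our starting point is Theorem 1 of Han and Mojirsheibani (2021). For a bounded discrete response and a histogram estimator with kernel-based weights, it bounds the probability of an $L_1$ error above $\epsilon$ by

$$6e^{-c_1n\epsilon^2}+16ne^{-c_2nh_n^d}+8ne^{-c_3nh_n^d\epsilon^2},\qquad n>n_0,\tag{1}$$

where $h_n\to0$ is a bandwidth and $n_0$ is unspecified. The always observed covariates must have a smooth, compactly supported density that is bounded below on its support. The selection probability must be bounded below and have bounded derivatives.

In Section 2 we improve this theorem in two steps. Theorem 1 gives an exponent linear in $n$, assuming only that the response is bounded and the selection probability is positive. Theorems 2 and 3, the main results, give matching upper and lower bounds for both the exponent and $n_0$ over Hölder classes, with no condition on the conditional law of the missing covariates. To our knowledge, neither the resulting rate nor its dependence on the number of response values was known. Theorem 4 treats continuous responses. Section 3 deals with classification, and Section 4 contains the proofs.

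Several ingredients are borrowed. That regression weights may be multiplied by a function of the covariates is familiar in survey sampling (Magee, 1998). Pairs of unusually close observations were used for variance estimation by Robins et al. (2008) and Shen et al. (2020), and Zeng et al. (2024) exploit sparse strata for treatment effects. Related rates appear in Kennedy et al. (2024), Aronow and Lopatto (2026), Hou and Li (2026), and Liu and Neykov (2026). Our lower bound combines Assouad's method, cellwise mixtures (Robins et al., 2009) and moment matching (Lepski et al., 1999). The new point is that, in the present problem, $M+1$ close observations are enough to remove the selection bias and $M$ are not.

## 2 Main results

### 2.1 Weighted histogram estimates

Let $(\mathbf X,Y)$ take values in $\mathbb R^s\times[-L,L]$, let $\mu$ be the law of $\mathbf X$, and put $m(\mathbf x)=E[Y|\mathbf X=\mathbf x]$. Write $\mathbf X=(\mathbf U,\mathbf V)\in\mathbb R^d\times\mathbb R^p$, where $d,p\ge1$ and $s=d+p$. The vector $\mathbf Z=(\mathbf U,Y)$ is always observed, whereas $\mathbf V$ is observed only if an indicator $\delta$ equals 1. Throughout, we assume missingness at random:

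$$P\{\delta=1|\mathbf X,Y\}=\pi(\mathbf Z),\tag{2}$$

with $\pi$ unknown. The data are $n\ge2$ independent copies of $(\mathbf Z,\delta,\delta\mathbf V)$.

Partition $\mathbb R^s$ into cubes of side $b$, and let $A(\mathbf x)$ be the cube containing $\mathbf x$. Given weights $w_i\ge0$ that vanish when $\delta_i=0$, the weighted histogram is

$$\widehat m_n(\mathbf x)=\frac{\sum_i w_iY_iI\{\mathbf X_i\in A(\mathbf x)\}}{\sum_i w_iI\{\mathbf X_i\in A(\mathbf x)\}},\qquad 0/0:=0.\tag{3}$$

### 2.2 A distribution-free bound

We divide the range of $\mathbf Z$ into *strata*. If $Y$ is discrete, these are the sets $B\times\{y\}$, where $B$ runs over a partition of $\mathbb R^d$ into cubes of side $h$, and we put $d'=d$. Otherwise they are cubes of side $h$ in $\mathbb R^{d+1}$, and we put $d'=d+1$.

Let $Q(\mathbf z)$ be the stratum containing $\mathbf z$. Let $N_Q$ be the number of observations in $Q$, and $N_Q^1$ the number of complete ones. The *stratified weights* are the classical weighting-class adjustment (Little and Rubin, 2002):

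$$w_i=\delta_iN_Q/N_Q^1,\qquad Q=Q(\mathbf Z_i).\tag{4}$$

**Theorem 1** *Suppose that $\pi(\mathbf Z)>0$ almost surely. Let $\widehat m_n$ be given by (3) and (4), with $b\to0$, $h\to0$, $nb^s\to\infty$ and $nh^{d'}\to\infty$. Given $\epsilon>0$, let $\pi_0\in(0,1]$ satisfy $P\{\pi(\mathbf Z)<\pi_0\}\le\epsilon/(100L)$. Then, for all sufficiently large $n$,*

$$P\left\{\int|\widehat m_n-m|\,d\mu>\epsilon\right\}\le\exp\left(-\frac{n\pi_0\epsilon^2}{700L^2}\right).$$

**Remark 1** Such a $\pi_0$ always exists, and one may take $\pi_0=\inf\pi$ when this is positive. Thus replacing the kernel weights by (4) removes every density, support and smoothness condition behind (1), and removes $h_n^d$ from the exponent. Strong consistency follows from the Borel–Cantelli lemma. The choice $h=b$ is always allowed.

### 2.3 The optimal finite-sample bound

To ask how large $n$ must be, we need a class of distributions. Let $\mathcal Y$ be either a known set of $M\ge2$ real numbers or the interval $[-1,1]$, and let $L=\max_{y\in\mathcal Y}|y|$. Fix $0<\alpha\le1$, $\beta>0$, $H>0$, $0<\pi_{\min}<1$ and $0<f_{\min}<1<f_{\max}$.

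Let $\mathcal H^\beta(H)$ consist of the functions on $[0,1]^s$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $H$, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$. We use the following conditions.

**(B1)** $\mathbf X\in[0,1]^s$, and $\mathbf Z$ has a density with values in $[f_{\min},f_{\max}]$ with respect to the uniform distribution on $[0,1]^d\times\mathcal Y$.

**(B2)** $\pi\ge\pi_{\min}$ and $|\pi(\mathbf z)-\pi(\mathbf z')|\le H|\mathbf z-\mathbf z'|^\alpha$. For finite $\mathcal Y$, the latter is required only when $\mathbf z$ and $\mathbf z'$ have the same $y$.

**(B3)** $m$ has a version in $\mathcal H^\beta(H)$ that is bounded by $L$.

No density is assumed smooth, and $\mathbf V$ need not have a density. From now on, $c$ and $C$ denote positive constants that may change from line to line and depend only on $d$, $p$, $\mathcal Y$ and the fixed parameters. We write $\|\cdot\|$ for the $L_2$ norm under the law of $(\mathbf X,Y)$, and we take $1/b$ and $1/h$ to be integers.

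Let $\mathcal F_b$ be the set of functions on $[0,1]^s$ that are bounded by $L$ and are polynomials of degree at most $\lceil\beta\rceil-1$ on each cube of side $b$. Define

$$\widetilde m_n\in\operatorname*{argmin}_{g\in\mathcal F_b}\sum_iw_i\{Y_i-g(\mathbf X_i)\}^2.\tag{5}$$

For $\beta\le1$, the histogram (3) is such a minimizer.

#### 2.3.1 Responses with finitely many values

The weights (4) are biased when most strata are empty. We make two changes. If $\mathbf U_i\in B$ and $Q=B\times\{Y_i\}$, the *corrected weight* is

$$w_i=\delta_i\,\frac{N_Q-I\{N_Q^1=1\}}{N_Q^1}\,\prod_{y\in\mathcal Y}I\{N^1_{B\times\{y\}}\ge1\}.\tag{6}$$

In words, the only complete case of a stratum loses one unit of weight, and a cube is discarded unless every response value has a complete case in it. On average, these changes multiply the ideal inverse weight of the stratum by a factor that depends on $B$ but not on $Y_i$. Such a factor does not alter the regression function.

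**Theorem 2** *Let $\mathcal Y$ have $M$ points, and assume (B1) and (B2). Let $\widetilde m_n$ be given by (5) and (6) with $nh^d\le1$. Put $\bar n=n(nh^d)^M$ and $\Delta_b=\inf_{g\in\mathcal F_b}\|g-m\|$. Then*

$$P\{\|\widetilde m_n-m\|>\epsilon\}\le e^{-c\bar n\epsilon^2}\quad\text{whenever}\quad\epsilon\ge C\left(\Delta_b+h^\alpha+\sqrt{\frac{b^{-s}+\log n}{\bar n}}\right).\tag{7}$$

The same bound holds for the $L_1$ error, which is smaller. To state its optimality, let

$$R_n(\epsilon)=\inf_{\widehat m}\sup P\left\{\int|\widehat m-m|\,d\mu>\epsilon\right\},$$

where the infimum is over all estimators and the supremum is over all distributions satisfying (2) and (B1)–(B3). Put

$$n_M(\epsilon)=n\min\{1,n\epsilon^{d/\alpha}\}^M,\qquad r_{n,M}=\max\left\{n^{-\frac{\beta}{2\beta+s}},\ n^{-\frac{M+1}{2+s/\beta+Md/\alpha}}\right\}.\tag{8}$$

The number $r_{n,M}$ is the solution $\epsilon$ of $n_M(\epsilon)\epsilon^{2+s/\beta}=1$.

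**Theorem 3** *Let $\mathcal Y$ have $M$ points and let $H\ge H_0$, where $H_0$ depends only on $L$ and $\beta$. There is a constant $\epsilon_0>0$ such that, for all $n\ge2$ and $0<\epsilon\le\epsilon_0$:*

*(i) if $\epsilon\ge Cr_{n,M}$, then $R_n(\epsilon)\le\exp\{-c\,n_M(\epsilon)\epsilon^2\}$, and the estimator (5)–(6) achieves this bound for suitable $b$ and $h$;*

*(ii) $R_n(\epsilon)\ge\frac14\exp\{-C\,n_M(\epsilon)\epsilon^2\}$;*

*(iii) if $\epsilon\le c\,r_{n,M}$, then $R_n(\epsilon)\ge1/16$.*

*In particular, the minimax expected $L_1$ error is of exact order $r_{n,M}$. The lower bounds hold even if $\mathbf U$ is known to be uniform.*

**Remark 2** The complete-data rate $n^{-\beta/(2\beta+s)}$ is attainable if and only if $\alpha\ge d\beta/(2\beta+s)$. Below this threshold, each additional response value makes the rate polynomially slower, and our choice of $h$ satisfies $nh^d\to0$. For example, if $d=p=\beta=1$ and $\alpha=1/8$, the rates for $M=2,3,4$ are $n^{-3/20}$, $n^{-1/7}$ and $n^{-5/36}$. All are faster than the rate $n^{-1/10}$ at which $\pi$ itself can be estimated.

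**Remark 3** Let $T=\epsilon^{-2}\{\epsilon^{-s/\beta}+\log(1/\gamma)\}$, where $\gamma<1/16$. By Theorem 3, the sample size needed for accuracy $\epsilon$ with confidence $1-\gamma$ is of exact order

$$\max\left\{T,\ \big(T\epsilon^{-Md/\alpha}\big)^{1/(M+1)}\right\}.$$

For $\alpha=1$, the distributions in our lower bound satisfy conditions (A2), (A4) and (A5) of Han and Mojirsheibani (2021). The lower bound therefore applies to every estimator in their setting.

#### 2.3.2 Continuous responses

As $M\to\infty$, the second term in $r_{n,M}$ approaches $n^{-\alpha/d}$. A continuous response behaves like this limit, with one more dimension.

**Theorem 4** *Let $\mathcal Y=[-1,1]$. For suitable $b$ and $h$, the estimator (5) with the weights (4) satisfies, uniformly under (B1)–(B3),*

$$E\int|\widetilde m_n-m|\,d\mu\le C\left\{n^{-\beta/(2\beta+s)}+(\log n/n)^{\alpha/(d+1)}\right\}.$$

*If $H\ge H_0$, then for every $\gamma>0$ there is a $c_\gamma>0$ such that the minimax expected $L_1$ error is at least $c_\gamma\{n^{-\beta/(2\beta+s)}+n^{-\alpha/(d+1)-\gamma}\}$.*

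**Remark 4** Theorem 4 identifies the exponent of the rate but can leave a gap of order $n^{o(1)}$. In Theorems 3 and 4 the choice of $b$ and $h$ uses the smoothness parameters, and in Theorem 3(i) it also uses $\epsilon$. Our lower bounds exploit the freedom in the law of $\mathbf V$ given $\mathbf U$. We make no optimality claim for classes that restrict this law, or for $\alpha>1$.

## 3 Applications to classification

Now let $Y\in\{1,\dots,M\}$ and $P_k(\mathbf x)=P\{Y=k|\mathbf X=\mathbf x\}$. A classifier $\Psi$, applied to a fully observed new covariate vector, has excess risk

$$\mathcal L(\Psi)=\int\Big\{\max_kP_k(\mathbf x)-P_{\Psi(\mathbf x)}(\mathbf x)\Big\}\,\mu(d\mathbf x).$$

The proof of Theorem 1 applies to the weighted averages of $I\{Y_i=k\}$, with the same strata. The excess risk of a plug-in rule is at most the sum of the $L_1$ errors of the estimated $P_k$ (Devroye and Györfi, 1985, p. 254). Hence the plug-in histogram rule is strongly consistent, with exponential tails, whenever $\pi(\mathbf Z)>0$ almost surely.

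For rates, it pays to compare the classes two at a time. We replace (B3) by the following condition.

**(B3′)** Each $P_k$ has a version in $\mathcal H^\beta(H)$.

Given $\xi\in(0,1]$, choose a family $\mathcal S$ of $\{-1,1\}$-valued functions with $\log|\mathcal S|\le C\xi^{-s/\beta}$ and the following property: for each $g\in\mathcal H^\beta(2H)$, some member of $\mathcal S$ equals the sign of $g$ wherever $|g|>\xi$. The signs of a $\xi$-net in the supremum norm will do, since Hölder balls have nets of this size (Kolmogorov and Tikhomirov, 1959).

For $k<k'$, compute the weights (6) from the observations with labels $k$ and $k'$ only, taking the product over these two labels. Give all other observations weight zero, and call the resulting weights $w_i^{kk'}$. Put

$$\widehat\sigma_{kk'}\in\operatorname*{argmax}_{\sigma\in\mathcal S}\sum_iw_i^{kk'}\sigma(\mathbf X_i)\big(I\{Y_i=k\}-I\{Y_i=k'\}\big).$$

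At $\mathbf x$, class $k$ beats $k'$ if $\widehat\sigma_{kk'}(\mathbf x)=1$, and loses otherwise. The classes enter one at a time, each meeting the current winner, and $\widehat\Psi_n(\mathbf x)$ is the final winner. For $\beta\le1$, one may take $\mathcal S$ to be all sign patterns on cubes of side of order $\xi^{1/\beta}$. Each comparison is then a weighted majority vote in a histogram cell.

**Theorem 5** *Fix $M\ge2$, assume (B1), (B2) and (B3′), and let $H$ exceed a constant depending only on $M$ and $\beta$. Then statements (i)–(iii) of Theorem 3 hold for $\inf_{\widehat\Psi}\sup P\{\mathcal L(\widehat\Psi)>\epsilon\}$, with $n_2(\epsilon)$ and $r_{n,2}$ in place of $n_M(\epsilon)$ and $r_{n,M}$. The upper bound is achieved by $\widehat\Psi_n$. In particular, the minimax expected excess risk is of exact order*

$$\max\left\{n^{-\beta/(2\beta+s)},\ n^{-3/(2+s/\beta+2d/\alpha)}\right\}.$$

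## 4 Proofs

We begin with some notation and two lemmas. For a bounded function $\varphi(\mathbf x,y)$, write $\varphi_i=\varphi(\mathbf X_i,Y_i)$ and $S(\varphi)=\sum_iw_i\varphi_i$. Expressions such as $E\varphi$ integrate over a new observation, with the data held fixed. Ignoring strata of probability zero, put

$$\pi_Q=P\{\delta=1|\mathbf Z\in Q\},\qquad\bar\varphi(\mathbf z)=E[\varphi\,|\,\mathbf Z\in Q(\mathbf z),\delta=1].$$

By (2),

$$E\bar\varphi(\mathbf Z)=E[\varphi\,\pi(\mathbf Z)/\pi_{Q(\mathbf Z)}].\tag{9}$$

For the weights (4), every stratum with a complete case satisfies

$$\sum_{\mathbf Z_i\in Q}w_i\varphi_i=\sum_{\mathbf Z_i\in Q}w_i\{\varphi_i-\bar\varphi(\mathbf Z_i)\}+\sum_{\mathbf Z_i\in Q}\bar\varphi(\mathbf Z_i).\tag{10}$$

Given all the pairs $(Q(\mathbf Z_i),\delta_i)$, the weights are fixed and the terms $w_i\{\varphi_i-\bar\varphi(\mathbf Z_i)\}$ are independent and centered.

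**Lemma 1** *Assume (B1) and (B2), and consider either of two cases:*

*(a) $|\mathcal Y|=M$, the weights are (6), $nh^d\le1$ and $\bar n=n(nh^d)^M$;*

*(b) $\mathcal Y=[-1,1]$, the weights are (4), $nh^{d+1}\ge C_0\log n$ for a large constant $C_0$, and $\bar n=n$.*

*There are an event $\mathcal E$ and nonrandom functions $\omega_0(\mathbf u)$ and $\omega(\mathbf z)$ with values in $[c,C]$ and $|\omega-\omega_0|\le Ch^\alpha$, such that for every bounded $\varphi$ and every $t>0$,*

$$P\Big\{\mathcal E,\ \big|S(\varphi)-\bar nE[\omega\varphi]\big|>C\big(\|\varphi\|\sqrt{\bar nt}+\|\varphi\|_\infty t\big)\Big\}\le6\sqrt n\,e^{-t}.\tag{11}$$

*In case (a), $\mathcal E$ is the sure event. In case (b), $P(\mathcal E^c)\le1/n$.*

PROOF OF LEMMA 1

(a) First replace the sample size by a Poisson variable with mean $n$. This variable equals $n$ with probability at least $1/(e\sqrt n)$. It therefore suffices to prove (11) in the Poisson model with right side $2e^{-t}$.

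Put $\lambda=nh^d$ and $a_Q=nP\{\mathbf Z\in Q,\delta=1\}$, so that $c\lambda\le a_Q\le C\lambda$. By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), $ES(\varphi)$ is $n$ times the expected contribution of one independent observation added to the sample.

Suppose the added observation is complete and falls in $Q=B\times\{y\}$. The numbers $J_1$ and $J_0$ of other complete and incomplete cases in $Q$ are independent Poisson variables with means $a_Q$ and $a_Q(1-\pi_Q)/\pi_Q$. The fraction in (6) equals $I\{J_1\ge1\}+J_0/(J_1+1)$. Since $E(J_1+1)^{-1}=(1-e^{-a_Q})/a_Q$, the mean of this fraction is $(1-e^{-a_Q})/\pi_Q$. Each other stratum $Q'$ over $B$ independently contributes a factor with mean $1-e^{-a_{Q'}}$. Thus $ES(\varphi)=\bar nE[\omega\varphi]$, where for $\mathbf u\in B$,

$$\omega_0(\mathbf u)=\lambda^{-M}\prod_{y\in\mathcal Y}\big(1-e^{-a_{B\times\{y\}}}\big),\qquad\omega(\mathbf z)=\omega_0(\mathbf u)\frac{\pi(\mathbf z)}{\pi_{Q(\mathbf z)}}.$$

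The stated bounds on $\omega_0$ and $\omega$ follow from $\lambda\le1$ and (B2).

Now let $\|\varphi\|_\infty=1$. Write $S(\varphi)=\sum_BS_B$, where $S_B$ is the contribution of the $N_B$ observations with $\mathbf U_i\in B$. The $S_B$ are independent. The weights in $B$ sum to at most $N_B$. A nonzero weight requires two observations with its own response value and one with each other value. Hence

$$|S_B|\le N_B,\qquad S_B^2\le N_B^2\,I\{N_B>M\}\sum_{\mathbf U_i\in B}\varphi_i^2.$$

Using $e^x\le1+x+x^2e^{|x|}$, we obtain for $|\theta|\le1$

$$\log Ee^{\theta(S_B-ES_B)}\le\theta^2E\big[N_B^3e^{N_B}I\{N_B>M\}\big]\,E[\varphi^2|\mathbf U\in B].$$

The variable $N_B$ is Poisson with mean $nP\{\mathbf U\in B\}\le f_{\max}\lambda\le f_{\max}$. So the first expectation on the right is at most $C\lambda^MnP\{\mathbf U\in B\}$. Summing over $B$ bounds the log moment generating function of $S(\varphi)-ES(\varphi)$ by $C\theta^2\bar n\|\varphi\|^2$. Chernoff's bound with $|\theta|=\min\{1,\sqrt{t/(\bar n\|\varphi\|^2)}\}$ finishes case (a).

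(b) Let $\mathcal E$ be the event that every stratum satisfies

$$N_Q\le2nP\{\mathbf Z\in Q\},\qquad N_Q^1\ge\tfrac12n\pi_{\min}P\{\mathbf Z\in Q\}.$$

Chernoff's bound gives $P(\mathcal E^c)\le4h^{-d-1}\exp(-cnh^{d+1})\le1/n$ for large $C_0$. On $\mathcal E$ the weights are at most $4/\pi_{\min}$. Sum (10) over $Q$. The first resulting sum has conditional variance at most

$$\sum_Q\frac{N_Q^2}{N_Q^1}E[\varphi^2|\mathbf Z\in Q,\delta=1]\le\frac{8n\|\varphi\|^2}{\pi_{\min}^2}.$$

The second is a sum of independent terms with $E\bar\varphi^2\le\|\varphi\|^2/\pi_{\min}$. Apply Bernstein's inequality to both sums and use (9). This gives (11) with $\omega_0=1$ and $\omega=\pi/\pi_Q$. □

The next lemma is the core of the lower bounds. In its application, $q$ will be the local distribution of $Y$ and $\rho$ a perturbation of $\pi$.

**Lemma 2** *Let $y_1,\dots,y_M$ be distinct. Let $\theta_0$ lie strictly between the smallest and the largest of them and differ from all of them, and let $0<\kappa\le1/2$. There are constants $t_1,\dots,t_M\in(0,1/(8M)]$ and $\vartheta_0,\eta_0,C>0$ with the following property. For each $\eta\in(0,\eta_0]$, there are finitely supported laws $\Lambda_+$ and $\Lambda_-$ for $(q,\rho,\tau)\in\mathbb R^M\times\mathbb R^M\times\mathbb R$ such that:*

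*(i) $\sum_kq_k=1$, $|Mq_k-1|\le\kappa$, $|\rho_k|\le1$ and $|\tau|\le C$;*

*(ii) under $\Lambda_\pm$,*

$$\sum_kp_k\,(y_k-\theta_0\mp\vartheta_0\eta)=0,\qquad\text{where}\quad p_k=\frac{t_k(1+\eta\tau I\{k=M\})}{1+\eta\rho_k/q_k};\tag{12}$$

*(iii) the law of $q$, and all moments of $(q,\rho,\tau)$ of total degree at most $M$, are the same under $\Lambda_+$ and $\Lambda_-$.*

*Properties (i) and (ii) alone can also be met by two point masses with $q_k=1/M$ and $\rho=0$.*

PROOF OF LEMMA 2

Put $z_k=y_k-\theta_0$. These numbers are nonzero and of both signs, so we can choose $t_k\in(0,1/(8M)]$ with $\sum_kt_kz_k=0$. Let $\Omega$ be the compact set of pairs $(q,\rho)$ allowed by (i). The equation $\sum_kp_k(z_k-\eta\vartheta)=0$ is solved by

$$\tau=T(q,\rho;\eta,\vartheta):=\frac{q_M+\eta\rho_M}{t_Mq_M(z_M-\eta\vartheta)}\sum_kt_k\frac{\vartheta q_k+z_k\rho_k}{q_k+\eta\rho_k}.$$

This function is continuous and bounded for $(q,\rho)\in\Omega$ and $(\eta,\vartheta)$ near $(0,0)$. This already gives the last assertion of the lemma. At $(\eta,\vartheta)=(0,0)$ the function equals

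$$T_0(q,\rho)=\sum_kc_k\rho_k/q_k,\qquad c_k=t_kz_k/(t_Mz_M)\ne0.$$

Regard $q_1,\dots,q_{M-1},\rho_1,\dots,\rho_M,\tau$ as free variables, with $q_M=1-\sum_{k<M}q_k$. We claim that no nonzero polynomial $\Phi$ of degree at most $M$ satisfies $\Phi(q,\rho,T_0(q,\rho))=0$ on $\Omega$.

Indeed, $\Omega$ has interior in these coordinates, so this would be an identity of rational functions. Over the field of rational functions of $(q,\rho)$, the polynomial $\Phi$ would then be divisible by

$$F=\tau\prod_kq_k-\sum_kc_k\rho_k\prod_{j\ne k}q_j.$$

The two coefficients of $F$, as a polynomial in $\tau$, are coprime. This is because $q_1,\dots,q_M$ are pairwise non-proportional irreducible polynomials, and $q_k$ does not divide the coefficient of $\rho_k$. By Gauss's lemma, $F$ divides $\Phi$ in the polynomial ring. Since $F$ has degree $M+1$, the claim follows.

Let $\Phi_1,\dots,\Phi_J$ be the monomials of degree at most $M$ that contain $\tau$ or some $\rho_k$. By the claim, the functions $\Phi_i(q,\rho,T_0(q,\rho))$ are linearly independent on $\Omega$. Hence there are points $(q^j,\rho^j)\in\Omega$, $j=1,\dots,J$, at which the matrix of their values is invertible.

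For $x\in[0,1]^J$, give mass $x_j/J$ to $(q^j,\rho^j)$ and mass $(1-x_j)/J$ to $(q^j,0)$, and set $\tau=T(q,\rho;\eta,\vartheta)$. The law of $q$ does not depend on $(x,\eta,\vartheta)$. The vector $(E\Phi_i)_{i\le J}$ is an affine function of $x$, with coefficients continuous in $(\eta,\vartheta)$. Its linear part is invertible at $(0,0)$, because $T_0(q,0)=0$ and $\Phi_i(q,0,0)=0$.

Consequently, for every $(\eta,\vartheta)$ near $(0,0)$, some $x\in(0,1)^J$ gives the same moment vector as $x=(1/2,\dots,1/2)$ gives at $(0,0)$. Take $\vartheta=\pm\vartheta_0$, with $\vartheta_0$ and $\eta_0$ small. □

PROOF OF THEOREM 1

By scaling, assume $L=1$. We may also assume $\epsilon<2$. Cell averages of an integrable function converge to it in $L_1$ when the cell diameters tend to zero, as one sees by approximation with compactly supported continuous functions. Hence $\int|\bar m-m|\,d\mu\to0$, where $\bar m(\mathbf x)=E[Y|\mathbf X\in A(\mathbf x)]$. Likewise, $\pi_{Q(\mathbf Z)}\to\pi(\mathbf Z)$ in $L_1$. The ratio $\pi(\mathbf Z)/\pi_{Q(\mathbf Z)}$ is nonnegative, has mean 1 and tends to 1 in probability. So (9) gives

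$$\sup_{|\varphi|\le2}|E\bar\varphi-E\varphi|\to0.\tag{13}$$

Since $nb^s\to\infty$, there is a family $\mathcal A$ of $o(n)$ histogram cells whose total probability tends to 1. Let $\widehat m_A$ and $\bar m_A$ be the values of $\widehat m_n$ and $\bar m$ on $A$. The function $\varphi=(y-\widehat m_A)I_A(\mathbf x)$ has $S(\varphi)=0$, so

$$\mu(A)(\widehat m_A-\bar m_A)=n^{-1}S(\varphi)-E\varphi.$$

The right side is affine in $\widehat m_A\in[-1,1]$. It follows that

$$\int|\widehat m_n-m|\,d\mu\le\max_{\varphi\in\mathcal G}\{n^{-1}S(\varphi)-E\varphi\}+o(1),\tag{14}$$

where $\mathcal G$ consists of the $4^{|\mathcal A|}=e^{o(n)}$ functions $\sum_{A\in\mathcal A}(\pm y\pm1)I_A(\mathbf x)$, and the $o(1)$ term is nonrandom.

Similarly, choose $o(n)$ strata whose total probability tends to 1. Remove those with $\pi_Q<\pi_0/2$, and call the remaining family $\mathcal Q$. The strata outside $\mathcal Q$ have total probability at most $\epsilon/100+o(1)$. Let $D_1$ be the number of observations in them. For large $n$, Hoeffding's inequality gives

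$$P\{D_1>n\epsilon/24\}\le e^{-n\epsilon^2/512}.$$

Call $Q\in\mathcal Q$ *good* if $N_Q^1\ge\pi_0N_Q/4$, and let $D_2$ be the number of observations in the other members of $\mathcal Q$. Given the counts $N_Q$, the members of $\mathcal Q$ fail to be good independently, with probabilities at most $e^{-\pi_0N_Q/16}$. Thus $Ee^{\pi_0D_2/16}\le2^{|\mathcal Q|}$, and

$$P\{D_2>n\epsilon/8\}\le e^{o(n)-n\pi_0\epsilon/128}\le e^{o(n)-n\pi_0\epsilon^2/256}.$$

The weights in any stratum $Q$ sum to at most $N_Q$. By (10) and (13), uniformly over $\varphi\in\mathcal G$,

$$n^{-1}S(\varphi)-E\varphi\le T_\varphi+4(D_1+D_2)/n+o(1),$$

where

$$T_\varphi=\frac1n\sum_{i:\,Q(\mathbf Z_i)\text{ good}}w_i\{\varphi_i-\bar\varphi(\mathbf Z_i)\}+\frac1n\sum_{i=1}^n\{\bar\varphi(\mathbf Z_i)-E\bar\varphi\}.$$

In good strata $w_i\le4/\pi_0$, so the squares of these weights sum to at most $4n/\pi_0$. Apply Hoeffding's lemma conditionally to the first sum, and then to the second. This gives

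$$Ee^{\theta T_\varphi}\le\exp\{8\theta^2/(n\pi_0)+2\theta^2/n\}\le\exp\{10\theta^2/(n\pi_0)\}.$$

Therefore $P\{\max_{\mathcal G}T_\varphi>\epsilon/4\}\le e^{o(n)-n\pi_0\epsilon^2/640}$.

Outside the three exceptional events, the right side of (14) is at most $11\epsilon/12+o(1)$. For large $n$, their probabilities sum to at most $e^{-n\pi_0\epsilon^2/700}$. □

PROOF OF THEOREM 2

We bound $P\{\mathcal E,\|\widetilde m_n-m\|>\epsilon\}$ in both cases of Lemma 1. Put $r=\epsilon/2$, and choose $g\in\mathcal F_b$ with $\|g-m\|=\Delta_b\le r$.

Suppose that $\|\widetilde m_n-m\|>\epsilon$. Then $f=\theta(\widetilde m_n-g)$ satisfies $\|f\|=r$ and $\|f\|_\infty\le2L$ for some $\theta\in(0,1)$. By convexity, the criterion in (5) is no larger at $g+f$ than at $g$. That is,

$$S(f^2)\le2S\big(f\cdot(y-g)\big).\tag{15}$$

The piecewise polynomials form a linear space of dimension $D\le Cb^{-s}$. Give this space the norm $\max\{\|\cdot\|/r,\|\cdot\|_\infty/(2L)\}$. By comparison of volumes, its unit ball has a $1/4$-net of at most $9^D$ points. The supremum over the ball of the absolute value of a linear or bilinear form is at most twice the corresponding maximum over the net.

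For $f_1,f_2$ in the net, the functions $f_1f_2$ and $f_1\cdot(y-g)$ are bounded by $4L^2$ and have $L_2$ norm at most $2Lr$. Apply (11) to them with $t=a\bar nr^2$, where $a\in(0,1)$ is a constant. Outside a subset of $\mathcal E$ of probability at most $12\sqrt n\,81^De^{-t}$, inequality (15) then implies, on $\mathcal E$,

$$cr^2\le E[\omega f^2]\le2E[\omega f\cdot(Y-g)]+C\sqrt a\,r^2.$$

Since $\omega_0$ is a function of $\mathbf X$,

$$E[\omega f\cdot(Y-g)]=E[\omega_0f\cdot(m-g)]+E[(\omega-\omega_0)f\cdot(Y-g)]\le Cr(\Delta_b+h^\alpha).$$

These two displays contradict each other if $a$ is small and the constant $C$ in (7) is large. Enlarging that constant also ensures $12\sqrt n\,81^De^{-t}\le e^{-t/2}$. □

PROOF OF THEOREM 3

*The upper bound.* Put $\xi=c_0\epsilon\le1$, and choose

$$1/b=\lceil\xi^{-1/\beta}\rceil,\qquad1/h=\big\lceil\max\{\xi^{-1/\alpha},n^{1/d}\}\big\rceil.\tag{16}$$

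The piecewise Taylor approximation of $m$ is uniformly within $Cb^\beta$ of $m$. Multiplying it by $L/(L+Cb^\beta)$ puts it in $\mathcal F_b$. Hence $\Delta_b+h^\alpha\le C\xi$, and for small $c_0$ these two terms contribute at most $\epsilon/2$ to the condition in (7).

Also, $nh^d\le1$ and $\bar n\ge c\,n_M(\epsilon)$. If $\epsilon\ge C_1r_{n,M}$ with $C_1\ge1$, then

$$n_M(\epsilon)\epsilon^2\ge C_1^2r_{n,M}^{-s/\beta},\qquad b^{-s}+\log n\le Cr_{n,M}^{-s/\beta},$$

where the second inequality uses that $r_{n,M}$ is a negative power of $n$. For large $C_1$ the condition in (7) holds, which proves (i). The bound on the expected error follows on taking $\epsilon=C_1r_{n,M}$, since the error never exceeds $2L$.

*The regression functions for the lower bound.* The construction uses a uniform vector $\mathbf W\in[0,1]^{d'}$, whose first $d$ coordinates are $\mathbf U$, and a response $Y^\circ\in\{y_1,\dots,y_M\}$. For the present theorem, $d'=d$, $\mathbf W=\mathbf U$ and $Y=Y^\circ$. We also allow $d'=d+1$, for use in Theorem 4; in that case $d/\alpha$ is replaced by $d'/\alpha$ in (8).

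Fix $\theta_0$ as in Lemma 2, and $\kappa\le1/2$ with $[1-\kappa,1+\kappa]\subset[f_{\min},f_{\max}]$. Throughout, $\eta$ is sufficiently small. Choose a smooth function $\chi:[0,1]\to[-L,L]$ that equals $\theta_0$ on $[0,1/2]$ and takes every value in $[-L,L]$ on $(1/2,1]$. Its derivatives can be bounded in terms of $L$ and their order. So there is an $H_0=H_0(L,\beta)$ such that $(\mathbf u,\mathbf v)\mapsto\chi(v_1)$ lies in $\mathcal H^\beta(H_0/2)$. Choose points $\mathbf v^{(k)}\in[0,1]^p$ with $v_1^{(k)}>1/2$ and $\chi(v_1^{(k)})=y_k$.

The *core* of a box is the concentric box whose sides are one third as long. For a box $A$, let $\psi_A$ be a rescaled copy of a fixed smooth $[0,1]$-valued function that equals 1 on the core and is supported in the interior.

For an integer $\ell\ge1$, divide $[0,1]^d\times[0,1/2]^p$ into $K=\ell^s$ congruent boxes $A=A'\times A''$ by cutting each side into $\ell$ parts. Let $\mathbf v_A$ be the center of $A''$. For $\sigma\in\{-1,1\}^K$, put

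$$m_\sigma(\mathbf u,\mathbf v)=\chi(v_1)+\vartheta_0\eta\sum_A\sigma_A\psi_A(\mathbf u,\mathbf v).$$

This function satisfies (B3) if $\eta\ell^\beta\le c_1$ for a small constant $c_1$.

*The distributions.* Let $1/h$ be a multiple of $3\ell$ with $3^dKh^{d'}\le1$, and divide $[0,1]^{d'}$ into cubes $B$ of side $h$. The number of these cubes whose $\mathbf u$-projection lies in the core of a given $A'$ is $(3\ell)^{-d}h^{-d'}\ge\ell^p$. Share them equally among the $\ell^p$ boxes over $A'$, leaving any remainder unassigned. Each box $A$ receives a family $\mathcal B_A$ of total volume between $3^{-d}/(2K)$ and $3^{-d}/K$.

Given $\sigma$, draw a parameter $(q,\rho,\tau)$ from $\Lambda_{\sigma_A}$ for each $B\in\mathcal B_A$, independently over all cubes. Put $\pi_*=(1+\pi_{\min})/2$. For $\mathbf W=\mathbf w\in B$, let $\iota$ be the indicator that $\mathbf w$ lies in the core of $B$, and set

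$$\begin{aligned}
P\{Y^\circ=y_k,\mathbf V=\mathbf v_A\,|\,\mathbf w\}&=\iota p_k,\\
P\{Y^\circ=y_k,\mathbf V=\mathbf v^{(k)}\,|\,\mathbf w\}&=q_k-\iota p_k,\\
P\{\delta=1\,|\,\mathbf w,Y^\circ=y_k,\mathbf V\}&=\pi_*\{1+\eta\psi_B(\mathbf w)\rho_k/q_k\},
\end{aligned}$$

with $p_k$ as in (12). For small $\eta$ we have $t_k/2\le p_k\le q_k/2$, so these are probabilities. On unassigned cubes use the same formulas with $q_k=1/M$, $\rho=0$ and $\iota=0$.

By (12) and the choice of $\mathbf v^{(k)}$, every realization of the parameters gives $E[Y^\circ|\mathbf W,\mathbf V]=m_\sigma(\mathbf X)$. Condition (2) holds by construction, and (B1) holds with density $Mq_k$. The function $\pi-\pi_*$ is bounded by $C\eta$ and is Lipschitz in $\mathbf w$ with constant $C\eta/h$. Thus (B2) holds provided that

$$h\ge h_0:=(C_2\eta)^{1/\alpha}$$

for a suitable constant $C_2$.

*Comparison of the mixtures.* Let $\mathbb P_\sigma$ be the law of $(\mathbf W_i,Y_i^\circ,\delta_i,\delta_i\mathbf V_i)_{i\le n}$, averaged over the parameters. We use the Hellinger affinity $\operatorname{aff}(P,P')=\int\sqrt{dP\,dP'}$. It is jointly concave and multiplicative on products. The two error probabilities of any test sum to at least $\operatorname{aff}^2/2$ (Tsybakov, 2009, Chapter 2).

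Given $\mathbf W=\mathbf w\in B$, there are three observable outcomes with $Y^\circ=y_k$: complete at $\mathbf v_A$, complete at $\mathbf v^{(k)}$, and incomplete. Their probabilities are $g_k$, $a_k-g_k$ and $q_k-a_k$, where

$$g_k=\iota\pi_*t_k(1+\eta\tau I\{k=M\}),\qquad a_k=\pi_*\{q_k+\eta\psi_B(\mathbf w)\rho_k\}.\tag{17}$$

All three are affine in $(q,\rho,\tau)$. Apart from $g_k$ when $\iota=0$, they are bounded below by a constant. They change by at most $C\eta$ when $(\rho,\tau)$ changes and $q$ stays fixed. So two such outcome distributions with the same $q$ have affinity at least $e^{-C\eta^2}$.

Let $\sigma$ and $\sigma'$ differ only at $A$. Condition on $\mathbf W_1,\dots,\mathbf W_n$, which are independent of the parameters, and let $N_B$ be the number of them in $B$. Both conditional laws factor over the cubes, and only the factors with $B\in\mathcal B_A$ can differ.

If $N_B\le M$, the probability of each joint outcome in $B$ is the expectation of a polynomial of degree at most $M$ in $(q,\rho,\tau)$. By Lemma 2(iii), the two factors are then equal. If $N_B>M$, couple $\Lambda_+$ and $\Lambda_-$ so that they have the same $q$. Concavity shows that the two factors have affinity at least $e^{-C\eta^2N_B}$. Moreover,

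$$E[N_BI\{N_B>M\}]=nh^{d'}P\{\mathrm{Bin}(n-1,h^{d'})\ge M\}\le nh^{d'}\min\{1,nh^{d'}\}^M.$$

Summing over $B\in\mathcal B_A$ and applying Jensen's inequality gives

$$\operatorname{aff}(\mathbb P_\sigma,\mathbb P_{\sigma'})\ge\exp\big[-C\eta^2n\min\{1,nh^{d'}\}^M/K\big].\tag{18}$$

We may instead use the point masses of Lemma 2. Then $\pi$ is constant, so $h$ may be arbitrarily small. The same argument without moment matching gives

$$\operatorname{aff}(\mathbb P_\sigma,\mathbb P_{\sigma'})\ge\exp(-C\eta^2n/K).\tag{19}$$

*Reduction to testing.* Take Lebesgue measure on the cores of the cubes in $\mathcal B_A$, multiply it by $\frac12\sum_kt_k$, and let $\mu_A$ be its image under $\mathbf w\mapsto(\mathbf u,\mathbf v_A)$. These measures do not depend on the parameters. Each has mass at least $c/K$, and $\mu\ge\sum_A\mu_A$ for every realization.

Given an estimator $\widehat m$, which we may truncate to $[-L,L]$, let $\widehat\sigma_A$ be the sign of $\int(\widehat m-\theta_0)\,d\mu_A$, with ties broken arbitrarily. On the support of $\mu_A$ we have $m_\sigma=\theta_0+\sigma_A\vartheta_0\eta$. Therefore

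$$\int|\widehat m-m_\sigma|\,d\mu\ge c_2\eta\,\Gamma,\qquad\Gamma=K^{-1}\#\{A:\widehat\sigma_A\ne\sigma_A\}.\tag{20}$$

Set $\eta=17\epsilon/c_2$, so that $\Gamma\ge1/16$ forces an error above $\epsilon$.

Suppose that

$$(6h_0)^{d'}K\le1.\tag{21}$$

Since $K\ge\ell^{d'}$, this implies $6h_0\ell\le1$. We may then take $1/h=3\ell\lfloor1/(3\ell h_0)\rfloor$. This choice satisfies $h_0\le h\le2h_0$ and $3^dKh^{d'}\le1$, and (18) yields

$$\operatorname{aff}(\mathbb P_\sigma,\mathbb P_{\sigma'})\ge\exp\{-Cn_M(\epsilon)\epsilon^2/K\}.\tag{22}$$

For (ii), take $\ell=K=1$. Condition (21) holds if $\epsilon_0$ is small. The testing inequality, with (20) and (22), proves (ii).

For (iii), take $\ell=\lfloor(c_1/\eta)^{1/\beta}\rfloor$, so that $K$ is of order $\epsilon^{-s/\beta}$. If $\epsilon\le c_3r_{n,M}$ with $c_3\le1$, then $n_M(\epsilon)\epsilon^2/K\le Cc_3^2$. When (21) holds, we use (22). When it fails, we have $\epsilon^{-d'/\alpha}\le CK$, and we use (19). In that case either $n=n_M(\epsilon)$, or $n<\epsilon^{-d'/\alpha}\le CK$ and hence $n\epsilon^2/K\le C\epsilon_0^2$.

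In all cases $\operatorname{aff}^2\ge1/2$ if $c_3$ and $\epsilon_0$ are small. For uniformly distributed $\sigma$, each $\widehat\sigma_A$ is then wrong with probability at least $1/8$. Thus $E\Gamma\ge1/8$, and since $\Gamma\le1$ we get $P\{\Gamma\ge1/16\}\ge1/16$. This proves (iii), and with it the lower bound on the expected error. □

PROOF OF THEOREM 4

For the upper bound, we may assume that $n$ is large. Take $b$ of order $n^{-1/(2\beta+s)}$, and $h$ of order $(\log n/n)^{1/(d+1)}$ satisfying the condition in Lemma 1(b). The proof of Theorem 2 gives (7) with $\bar n=n$ and with $1/n$ added to the probability. Since $\Delta_b\le Cb^\beta$ and the error is bounded, the claim follows.

For the lower bound, let $M$ be even, $y_k=-1+(2k-1)/M$ and $\theta_0=0$. Use the preceding construction with $d'=d+1$, and put

$$Y=Y^\circ+\varsigma W_{d+1}/M,$$

where $\varsigma$ is an independent symmetric sign. Then $E[Y|\mathbf X]=m_\sigma(\mathbf X)$, and $\mathbf Z$ has density $Mq_k$ with respect to the uniform distribution on $[0,1]^d\times[-1,1]$.

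The pair $(\mathbf W,Y^\circ)$ is almost surely a function of $\mathbf Z$, so (2) holds. The functions $\psi_B$ vanish near $w_{d+1}\in\{0,1\}$. Hence $\pi$ is Lipschitz in $(\mathbf u,y)$ with constant $C\eta/h$, and (B2) holds after enlarging $C_2$. The constant $H_0$ does not depend on $M$.

The signs are independent of everything else, so the affinity bounds are unchanged. The proof of Theorem 3(iii) bounds the minimax expected error below by a constant, depending on $M$, times

$$\max\left\{n^{-\frac{\beta}{2\beta+s}},\ n^{-\frac{M+1}{2+s/\beta+M(d+1)/\alpha}}\right\}.$$

Now take $M$ large in terms of $\gamma$. □

PROOF OF THEOREM 5

For the upper bound, take $\xi=c_0\epsilon$ and $h$ as in (16). Fix $k<k'$ and put $g=P_k-P_{k'}$. The proof of Lemma 1(a) applies to the weights $w_i^{kk'}$ and to functions vanishing outside these two labels, with $\bar n=n(nh^d)^2$.

Apply it to the functions $\sigma(\mathbf x)(I\{y=k\}-I\{y=k'\})$, $\sigma\in\mathcal S$, with $t=\bar n\xi^2$. Outside an event of probability at most $6\sqrt n\,|\mathcal S|e^{-\bar n\xi^2}$, the criterion defining $\widehat\sigma_{kk'}$, divided by $\bar n$, is within $C\xi$ of $E[\omega_0g\sigma]$ for every $\sigma\in\mathcal S$. By the choice of $\mathcal S$, it follows that $E[\omega_0g\widehat\sigma_{kk'}]\ge E[\omega_0|g|]-C\xi$. Since $\omega_0\ge c$,

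$$\int|g|\,I\{g\widehat\sigma_{kk'}<0\}\,d\mu\le C\xi.\tag{23}$$

At any $\mathbf x$, start from a most probable class. Pass to the class that eliminated it, then to the class that eliminated that one, and so on until the winner is reached. The differences of the class probabilities along this chain telescope, and no pair occurs twice. So $\mathcal L(\widehat\Psi_n)$ is at most the sum of the left sides of (23) over all pairs. For small $c_0$ this sum is at most $\epsilon$. As in the proof of Theorem 3(i), the condition $\epsilon\ge Cr_{n,2}$ allows the factor $6M^2\sqrt n\,|\mathcal S|$ to be absorbed in the exponent.

For the lower bounds, use the two-valued construction with $y_1=1$, $y_2=-1$ and $\theta_0=0$, and identify these values with labels 1 and 2. Replace $\chi$ by a smooth path $(\chi_1,\dots,\chi_M)$ in the probability simplex that equals $(\frac12,\frac12,0,\dots,0)$ on $[0,1/2]$ and visits the $k$th vertex at $v_1^{(k)}$.

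With probability $2/M$, draw an observation from this construction. With probability $1/M$ for each $k\ge3$, take $Y=k$, $\mathbf U$ uniform, $\mathbf V=\mathbf v^{(k)}$ and selection probability $\pi_*$. Then $P_k=\chi_k$ for $k\ge3$, while $P_1-\chi_1=\chi_2-P_2=\frac12\vartheta_0\eta\sum_A\sigma_A\psi_A$. Conditions (B1), (B2) and (B3′) hold as before.

The outcome probabilities from (17) are multiplied by $2/M$, and the new outcomes have constant probabilities. So (18), with exponent 2 in place of $M$, and (19) remain valid.

On the support of $\mu_A$, every label other than the one indicated by $\sigma_A$ has conditional excess risk at least $\vartheta_0\eta$. Set $\widehat\sigma_A=1$ if the classifier chooses label 1 on at least half of the mass of $\mu_A$, and $\widehat\sigma_A=-1$ otherwise. Since $\mu\ge(2/M)\sum_A\mu_A$, inequality (20) holds for the excess risk with a smaller $c_2$. The rest of the proof of Theorem 3 applies unchanged. □
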